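# Tight conditional lower bounds for separating Weak Flow Cover inequalities for the Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Weak Flow Cover inequalities of Avella, Boccia, Mattia and Rossi retain one opening variable of a Flow Cover inequality, and are separated with one minimum cut per fractional facility. With polynomially bounded numbers, retaining a fixed number $k$ of variables leads to separation time $p^kN^{1+o(1)}$, where $p$ is the number of fractional facilities and $N$ is the size of the point in sparse form. We prove that, under the Strong Exponential Time Hypothesis (SETH), this worst-case time for exact separation cannot be improved by a polynomial factor for any $k$, even with constant capacities. For $k=1$ the bound applies to every routine that cuts off the same points, whichever valid inequalities it uses. If all fractional opening variables equal a fixed rational $\eta$, Weak Flow Cover separation takes almost linear time for $\eta=1/2$ and, under SETH, essentially quadratic time for every other $\eta$. We also show that Flow Cover separation with constant capacities is strongly NP-complete.

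*Keywords:* Facility Location, Flow Cover, separation, minimum cut, fine-grained complexity

## 1. Introduction

In the *Capacitated Facility Location Problem* (CFLP), facilities of limited capacity are opened and the demands of the customers are distributed among them at minimum total cost. Cutting plane methods repeatedly look for a valid inequality violated by a fractional solution. We study how fast this search can be.

The *Flow Cover* (FC) inequalities for the CFLP were studied by Aardal et al. (1995). Aardal (1998) separates them in polynomial time when capacities are constant and the customer set of the inequality is prescribed, and notes that separation is NP-hard for the larger family of submodular inequalities. Separating knapsack covers is also NP-hard (Klabjan et al., 1998), but this relies on unequal coefficients. Kolliopoulos and Moysoglou (2014) prove limits on the strength of the FC inequalities.

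Avella et al. (2021) introduced the *Weak Flow Cover* (WFC) inequalities, in which only one opening variable is kept. Their routine solves one minimum cut problem per fractional facility, and returns a violated FC inequality whenever a WFC inequality is violated. Two improvements suggest themselves. One could share work among the minimum cut problems, which are nearly identical. One could also get closer to exact FC separation by keeping $k$ opening variables; we call the result an inequality of *order* $k$.

Let $p$ be the number of fractional facilities, and let $N$ be the total number of facilities, customers and positive flows. For fixed $k$ and polynomially bounded numbers, enumeration separates the inequalities of order at most $k$ in time $p^kN^{1+o(1)}$ (Theorem 1). We prove the following for constant capacities.

* FC separation is strongly NP-complete, even with unit demands (Theorem 2). So Aardal's result does not extend to a free customer set unless P = NP.
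* Under SETH, the time $p^kN^{1+o(1)}$ cannot be improved by a polynomial factor for any fixed $k$ (Theorem 3). For the full FC family $2^p$ minimum cuts suffice, and the base 2 cannot be lowered (Theorem 4).
* Under SETH, the bound for $k=1$ holds even for distinguishing points that violate a WFC inequality from points of the integer hull (Theorem 5). Changing the family of cuts therefore does not help.
* Suppose that all fractional opening variables equal a fixed rational $\eta$. WFC separation takes time $N^{1+o(1)}$ if $\eta=1/2$ (Theorem 6). Under SETH, it has no $O(N^{2-\delta})$ algorithm for any other $\eta$ and any $\delta>0$ (Theorem 7).

The lower bounds concern exact separation of arbitrary points of the linear relaxation. Our points are sparse, their violations are small relative to the capacity, and they need not be vertices.

The closest lower bounds that we know concern flows in general digraphs. Under SETH, Abboud et al. (2015) prove a quadratic bound for maximum flows from one source to all sinks, and Krauthgamer and Trabelsi (2018) treat many sources and sinks. In separation, the digraph and the violation threshold are both determined by a feasible point, and for $k\ge2$ the sources must be chosen jointly. Theorem 7 also strengthens the single-source bound: it holds even when opposite arcs have capacities within any fixed factor $\beta>1$ (Corollary 1).

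Section 2 gives the notation and the upper bound. Section 3 proves the lower bounds for all orders, and §4 treats points with a single fractional value.

## 2. Problem formulation and known results

### 2.1. Mathematical formulation

Let $I$ be the set of facilities, with capacities $C_i$, and $J$ the set of customers, with demands $D_j$. Variable $y_i$ indicates whether $i$ is open, and $f_{ij}$ is the amount that $i$ supplies to $j$. Costs play no role in separation. The linear relaxation LP(CFLP) consists of the points with $0\le y\le1$, $f\ge0$ and

$$\sum_{i\in I}f_{ij}=D_j,\qquad \sum_{j\in J}f_{ij}\le C_iy_i,\qquad f_{ij}\le D_jy_i\qquad(i\in I,\ j\in J).\tag{1}$$

The convex hull of its points with binary $y$ is conv(CFLP). Capacities are *constant* if $C_i=C$ for all $i$. We abbreviate sums as in $D(K)=\sum_{j\in K}D_j$ and $f(S,K)=\sum_{i\in S,\,j\in K}f_{ij}$.

The input of a separation problem consists of the capacities, the demands and a point $(y,f)\in$ LP(CFLP), with $f$ given by its positive entries. We put

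$$z_i=1-y_i,\qquad s_i=C_i-f(i,J),\qquad P=\{i:0<y_i<1\},$$

and $p=|P|$, $N=|I|+|J|+|\{(i,j):f_{ij}>0\}|$. An input is *polynomially bounded* if its numbers have a common denominator of size $N^{O(1)}$ and numerators of size $N^{O(1)}$. The exponent may depend on fixed parameters.

SETH (Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. For fixed $w$ we may assume that the number $d$ of clauses is $\nu^{O(1)}$. Our reductions are deterministic, so the randomized form of SETH gives the same bounds for randomized algorithms.

### 2.2. Valid inequalities

For $H\subseteq S\subseteq I$ and $K\subseteq J$, let $\lambda=C(S)-D(K)$ and consider

$$f(S,K)+\sum_{h\in H}(C_h-\lambda)(1-y_h)\le D(K).\tag{2}$$

When $\lambda>0$ we call (2) an inequality of *order* $|H|$. The choice $H=\{i\in S:C_i>\lambda\}$ gives the Flow Cover inequality FC$(S,K)$. It dominates every other choice of $H$, so all these inequalities are valid.

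The WFC inequalities are the case $|H|=1$. Avella et al. also allow $\lambda\le0$ in this case, but Lemma 1 shows that such inequalities are never violated.

### 2.3. Separation by minimum cuts

For $H\subseteq S$, put $\alpha=z(H)$ and

$$\Phi(S,H)=\alpha\,s(S)+\sum_{j\in J}\min\{\alpha f(S,j),\,(1-\alpha)f(I\setminus S,j)\}-\sum_{h\in H}C_hz_h .$$

**Lemma 1.** *If a point of* LP(CFLP) *violates (2), then $(1-\alpha)\lambda>0$. For given $H\subseteq S$, it violates (2) for some $K$ with $\lambda>0$ if and only if $\alpha<1$ and $\Phi(S,H)<0$.*

*Proof.* The slack of (2) is $\sigma=f(I\setminus S,K)+\alpha\lambda-\sum_{H}C_hz_h$. The capacity constraints give $f(S,K)\le C(S)-\sum_HC_hz_h$, that is, $f(I\setminus S,K)\ge\sum_HC_hz_h-\lambda$. Hence $\sigma\ge(\alpha-1)\lambda$, which proves the first claim.

Since $\lambda=s(S)+f(S,J\setminus K)-f(I\setminus S,K)$, we also have

$$\sigma=\alpha\,s(S)+\alpha f(S,J\setminus K)+(1-\alpha)f(I\setminus S,K)-\sum_{h\in H}C_hz_h.\tag{3}$$

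The minimum of (3) over all $K\subseteq J$ is $\Phi(S,H)$. Together with the first claim, this proves the second. □

The algorithm of Avella et al. now extends directly to any order.

**Theorem 1.** *The inequalities of order at most $k$ can be separated with $\sum_{i=1}^k\binom pi$ minimum cut computations on graphs of size $O(N)$, and the FC inequalities with $2^p$ such computations. For fixed $k$ and polynomially bounded inputs with $p\geq1$, the former takes time $p^kN^{1+o(1)}$.*

*Proof.* By Lemma 1 it suffices to try the nonempty sets $H\subseteq P$ with $\alpha<1$. Take the nodes $I\cup J$ and a sink. Give arc $(i,j)$ capacity $\alpha f_{ij}$, arc $(j,i)$ capacity $(1-\alpha)f_{ij}$, and the arc from $i$ to the sink capacity $\alpha s_i$. By (3), the capacity leaving $S\cup K$ is $\sigma+\sum_HC_hz_h$. So a minimum cut between $H$ and the sink minimizes the slack. With polynomially bounded capacities it is found in time $N^{1+o(1)}$ (Chen et al., 2022; van den Brand et al., 2023). □

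For constant capacities, write $\Phi(S)=\Phi(S,S)$. With $\alpha=z(S)$,

$$\Phi(S)=\alpha\,(s(S)-C)+\sum_{j\in J}\min\{\alpha f(S,j),\,(1-\alpha)f(I\setminus S,j)\}.\tag{4}$$

We call $S$ a *violated set* if $z(S)<1$ and $\Phi(S)<0$. The inequality FC$(S,K)$ holds trivially if $\lambda\ge C$, and otherwise it is (2) with $H=S$. Thus some FC$(S,K)$ is violated exactly when $S$ is a violated set. In that case an inequality of order $|S\cap P|$ is violated.

A customer served by a single facility is called *private*. It contributes zero to the sum in (4).

## 3. Lower bounds for inequalities of any order

### 3.1. From networks to fractional points

A *network* is a loopless digraph with positive integer arc capacities $c_a$ and nonnegative integer *drains* $s_v$. The drain of $v$ is the capacity of an arc from $v$ to an external sink. The cut function is $\kappa(X)=s(X)+c(\delta^+(X))$.

Consider a network $(I,A)$, a positive integer *ceiling* $b_a$ for each arc, and an integer $C$. Let $P\subseteq I$ be nonempty, with positive integer weights $\zeta_h$ of total $T$. Assume that:

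* (a) $\kappa(\{i\})\le C-1$ for all $i\notin P$;
* (b) each $h\in P$ has $\kappa(\{h\})=C$, $s_h\ge1$, no entering arc, and $b_a=Tc_a$ on its leaving arcs.

Put $L=T(C+b(A))$. Each node becomes a facility of capacity $C$, with $z_h=\zeta_h/(L+T)$ for $h\in P$ and $z_i=0$ otherwise. Each arc $a$ becomes a customer of demand $c_a+b_a/L$, which receives $c_a$ from the tail of $a$ and $b_a/L$ from its head. Each $i\notin P$ also serves a private customer of demand $C-\kappa(\{i\})-b(\delta^-(i))/L$, which is positive by (a). The unused capacity of every facility then equals its drain.

**Lemma 2.** *This point belongs to* LP(CFLP). *A set $S$, with $t=\zeta(S\cap P)$, is violated if and only if*

$$\Psi(S):=t\,(s(S)-C)+\sum_{a\in\delta^+(S)}\min\{tc_a,b_a\}<0 .$$

*Proof.* Only the constraints of the facilities $h\in P$ need checking. The capacity constraint holds because $Cz_h<1\le s_h$. The variable upper bound on a leaving arc reads $z_hc_a\le(1-z_h)Tc_a/L$. It holds because $z_h/(1-z_h)\le T/L$.

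We have $z(S)=t/(L+T)<1$. By (4), $(L+T)\Phi(S)$ equals

$$t(s(S)-C)+\sum_{a\in\delta^+(S)}\min\Big\{tc_a,\frac{L+T-t}{L}b_a\Big\}+\sum_{a\in\delta^-(S)}\min\Big\{\frac{tb_a}{L},(L+T-t)c_a\Big\}.$$

Therefore $0\le(L+T)\Phi(S)-\Psi(S)\le Tb(A)/L<1$. As $\Psi(S)$ is an integer, $\Phi(S)<0$ if and only if $\Psi(S)<0$. □

### 3.2. Prescribing the weight of the fractional facilities

The product $t\,s(S)$ in $\Psi$ can be turned into a square that forces $t$ to take a prescribed value.

Consider a network $(V,A)$ with a nonempty set $U\subseteq V$ of *terminals*, positive integer weights $\zeta_u$ on $U$, and positive integers $\tau,\Gamma$. For $R\subseteq U$ let

$$\operatorname{cut}(R)=\min\{\kappa(X):R\subseteq X\subseteq V\}.$$

We call $R$ *deficient* if $\zeta(R)=\tau$ and $\operatorname{cut}(R)<\Gamma$.

**Lemma 3.** *With $O(|V|+|A|)$ arithmetic operations one can construct an instance with constant capacities and a point of* LP(CFLP) *with $P=\{h_u:u\in U\}$ such that, for every $R\subseteq U$, the set $R$ is deficient if and only if some violated set $S$ has $S\cap P=\{h_u:u\in R\}$. The numerators and the common denominator are bounded by a polynomial in $|V|+|A|$ and the largest input number.*

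*Proof.* Put

$$T=\zeta(U),\qquad M=T\Gamma,\qquad E=2M\tau+\Gamma,\qquad C=1+E+MT+\max_{v\in V}\kappa(\{v\}).$$

Add two nodes $g$ and $g'$, with drains $C-E$ and $C-1$. Add an arc $(g,g')$ with capacity $E-1$ and ceiling $M\tau^2$. For each $u\in U$ add a node $h_u$, with weight $\zeta_u$ and drain $M\zeta_u$, and the following arcs:

* $(h_u,u)$ and $(u,g)$, each of capacity $E$;
* $(h_u,g)$, of capacity $C-E-M\zeta_u$.

Every arc other than $(g,g')$ has ceiling $Tc_a$. Conditions (a) and (b) hold, so Lemma 2 applies.

Let $\kappa'$ be the cut function of the enlarged network without the arc $(g,g')$. Fix $S$, and let $R=\{u:h_u\in S\}$ and $t=\zeta(R)$. If $t=0$, then $\Psi(S)=0$. Otherwise $\Psi(S)\ge t(\kappa'(S)-C)$, and $\kappa'(S)\ge C$ in each of the following cases.

1. If $g'\in S$, the drains of $g'$ and of any $h_u\in S$ sum to at least $C$.
2. If $g\notin S$, take $u\in R$. The drain of $h_u$ and the arc $(h_u,g)$ contribute $C-E$. One of the arcs $(h_u,u)$, $(u,g)$ contributes $E$.
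3. If $g\in S$ and some $u\in R$ is outside $S$, the drain of $g$ and the arc $(h_u,u)$ contribute $C$.

In the remaining case $g\in S$, $g'\notin S$, and $X=S\cap V$ contains $R$. Then $\kappa'(S)=Mt+C-E+\kappa(X)$, so

$$\begin{aligned}\Psi(S)&=t\,(Mt-E+\kappa(X))+\min\{t(E-1),M\tau^2\}\\&=\min\big\{\,t\,(Mt+\kappa(X)-1),\ \ M(t-\tau)^2+t\,(\kappa(X)-\Gamma)\,\big\}.\end{aligned}$$

The first expression is nonnegative. If $t\ne\tau$, the second is at least $M-T\Gamma=0$. If $t=\tau$, it is negative exactly when $\kappa(X)<\Gamma$. □

Applying the lemma to a selection network in the sense of Rhys (1970) settles the complexity of FC separation.

**Theorem 2.** *Deciding whether a point of* LP(CFLP) *violates an FC inequality is strongly NP-complete, even for constant capacities and unit demands.*

*Proof.* The pair $(S,K)$ is a certificate. For hardness, take a simple graph with at least one edge and an integer $r\ge2$ not exceeding its number of vertices. Create a node of drain 1 for each vertex. Create a terminal of weight 1 and drain 0 for each edge, with arcs of capacity $r+1$ to its two ends. Set $\tau=\binom r2$ and $\Gamma=r+1$. A deficient set consists of $\binom r2$ edges spanning at most $r$ vertices, so one exists exactly when the graph has an $r$-clique. Apply Lemma 3.

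Multiplying capacities, demands and flows by $L$ makes them polynomially bounded integers. Now split each customer $j$ into $D_j$ unit customers, each receiving $f_{ij}/D_j$ from facility $i$. The splitting preserves (1) and the value of (4). □

### 3.3. From formulas to networks

We evaluate circuits by minimum cuts, using weights that decrease from the inputs to the outputs. This idea goes back to Goldschlager et al. (1982).

A *circuit* is an acyclic digraph whose nodes are *inputs* and *gates*, and whose arcs are called *wires*. No wire enters an input. Gate $v$ has an integer threshold $r_v\ge1$ and a weight $W_v>0$, which is also the weight of each wire entering $v$. Let $\operatorname{out}(v)$ be the total weight of the wires leaving $v$. The circuit has *margin* $\gamma\in(0,1/2]$ if $\operatorname{out}(v)<\gamma W_v$ for every gate.

For a node set $X$, let $n_v(X)$ be the number of wires from $X$ to $v$, and put

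$$\mathcal E(X)=\sum_{\text{gates }v\in X}W_v\,(r_v-\gamma-n_v(X)).$$

The *evaluation* of a set $R$ of inputs is the set $X$ whose inputs are exactly $R$ and which contains a gate $v$ if and only if $n_v(X)\ge r_v$. It is unique because the circuit is acyclic.

**Lemma 4.** *In a circuit with margin $\gamma$, the evaluation of $R$ minimizes $\mathcal E$ among the sets whose inputs are exactly $R$.*

*Proof.* Let $X$ be a minimizer. If a gate $v\notin X$ had $n_v(X)\ge r_v$, adding it would create a negative term and increase no other. If a gate $v\in X$ had $n_v(X)\le r_v-1$, deleting it would remove a term of at least $(1-\gamma)W_v$. The other terms would rise by at most $\operatorname{out}(v)<(1-\gamma)W_v$ in total. Both cases contradict minimality. □

Following Williams (2005), we split the variables of a formula into groups and list their partial assignments.

**Lemma 5.** *Fix $k$. Consider a CNF formula with $d\ge1$ clauses and $k\nu_1+\nu_0$ variables, and integers $1\le r\le\ell$ with $\binom\ell r\ge2^{\nu_1}$. There are a network with $k\ell$ terminals, weights $\zeta$ and integers $\tau,\Gamma$ such that a deficient set exists if and only if the formula is satisfiable. The network has at least $d2^{\nu_0}$ arcs and size $O\big((r+d)\binom\ell r+d2^{\nu_0}\big)$. Every set of terminals of weight $\tau$ has $kr$ elements.*

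*Proof.* Split the variables into $k$ groups of size $\nu_1$ and a last group of size $\nu_0$. The terminals form blocks $B_1,\dots,B_k$ of size $\ell$. Map the $r$-subsets of $B_i$ onto the assignments of group $i$.

Give each element of $B_i$ weight $(\ell+1)^{i-1}$, and put $\tau=r\sum_{i=1}^k(\ell+1)^{i-1}$. By uniqueness of expansions in base $\ell+1$, we have $\zeta(R)=\tau$ exactly when $R$ has $r$ elements in every block. Such a set encodes an assignment of the first $k$ groups, and every assignment is encoded.

The terminals are the inputs of a circuit with three layers.

1. For each $i$ and each $r$-subset $Y\subseteq B_i$, gate $(i,Y)$ has threshold $r$ and a wire from each element of $Y$.
2. For each clause $q$ and each $e\in\{0,1\}^k$, gate $(q,e)$ has threshold $k$. It has a wire from $(i,Y)$ whenever $e_i$ is the truth value of "the assignment of $Y$ satisfies $q$".
3. For each assignment $\xi$ of the last group, gate $\xi$ has threshold $d$. It has a wire from $(q,e)$ whenever $e\ne0$ or $\xi$ satisfies $q$.

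Let $G$ be the number of gates, and give the three layers weights $18G^2$, $6G$ and $2$. The circuit has margin $\gamma=1/2$, and its size is as stated.

Use the wire weights as capacities. Give the inputs drain 0 and each gate $v$ the drain $W_v(r_v-\frac12)-\operatorname{out}(v)$, a positive integer. Every input $u$ has the same value $\operatorname{out}(u)=\omega:=18G^2\binom{\ell-1}{r-1}$. Now $\kappa(X)$ is $\sum_{v\in X}(s_v+\operatorname{out}(v))$ minus the weight of the wires inside $X$. Hence

$$\kappa(X)=\omega\,|X\cap U|+\mathcal E(X).$$

No arc enters a terminal, so deleting a terminal from $X$ never increases $\kappa$. By Lemma 4, $\operatorname{cut}(R)$ is therefore attained at the evaluation of $R$.

Suppose that $\zeta(R)=\tau$. The evaluation contains $k$ gates of the first layer and one gate per clause of the second. It contains gate $\xi$ exactly when $\xi$ completes the assignment of $R$ to a satisfying one. Let $\operatorname{sat}(R)$ be the number of such $\xi$. Every gate in the evaluation has $n_v=r_v$, so it contributes $-W_v/2$. Thus

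$$\operatorname{cut}(R)=\Gamma-\operatorname{sat}(R),\qquad\text{where }\ \Gamma:=\omega kr-9G^2k-3Gd.\tag{5}$$

Finally, $\Gamma>0$ because $\omega\ge18G^2$ and $d\le G$. □

For a formula with $\nu$ variables and $d=\nu^{O(1)}$, Lemmas 5 and 3 together produce a point in time $N\nu^{O(1)}$ for the choices of $\ell$ and $r$ below. Its numbers are bounded by a fixed polynomial in $N$ and $(\ell+1)^k$.

### 3.4. Optimality of the enumeration

The next theorem matches Theorem 1 for every fixed order and every polynomial relation between $p$ and $N$.

**Theorem 3.** *Assume SETH, and fix $k\ge1$, a rational $\theta\in(0,1]$ and $\delta>0$. No algorithm with running time $O(N^{1+k\theta-\delta})$ distinguishes points of* LP(CFLP) *that violate an inequality of order $k$ from points that satisfy all FC inequalities. This holds for polynomially bounded inputs with constant capacities and $p\le N^\theta$.*

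*Proof.* Take a $w$-CNF formula with $\nu$ variables. Repeat clauses if necessary so that $d\ge k^{1/\theta}$. Put

$$\nu_1=\Big\lfloor\frac{\theta\nu}{1+k\theta}\Big\rfloor,\qquad\nu_0=\nu-k\nu_1,\qquad r=1,\qquad\ell=2^{\nu_1},$$

and apply Lemmas 5 and 3. If the formula is satisfiable, some violated set has exactly $k$ fractional facilities. Otherwise no set is violated.

We have $\nu_1\le\theta\nu_0$ and $\nu_0\le\nu/(1+k\theta)+k$. Hence

$$d2^{\nu_0}\le N\le2^{\nu/(1+k\theta)}\nu^{O(1)},\qquad p=k2^{\nu_1}\le N^\theta,$$

and the input is polynomially bounded. The algorithm would decide satisfiability in time

$$\big(2^{\nu/(1+k\theta)}+2^{(1-\delta/(1+k\theta))\nu}\big)\,\nu^{O(1)}.$$

The saving in the exponent does not depend on $w$, which contradicts SETH. □

In particular, the bound applies to every FC heuristic that is guaranteed to succeed when an inequality of order $k$ is violated.

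For the full family we encode assignments by subsets of half a block, as in Cygan et al. (2016).

**Theorem 4.** *Assume SETH. There are no constants $\delta\in(0,1)$ and $c\ge1$ such that the FC inequalities can be separated in time $O(2^{(1-\delta)p}N^c)$, even for polynomially bounded inputs with constant capacities.*

*Proof.* Choose $k$ with $k+1\ge2c/\delta$. Put $\nu_1=\lfloor\nu/(k+1)\rfloor$ and $\nu_0=\nu-k\nu_1$. Let $\ell$ be the least positive even integer with $\binom{\ell}{\ell/2}\ge2^{\nu_1}$, and let $r=\ell/2$. Since $\binom{\ell}{\ell/2}\ge2^\ell/(\ell+1)$, we have $\ell\le\nu_1+O(\log\nu)$.

Lemmas 5 and 3 give a point with $p=k\ell\le\nu+O(\log\nu)$ and $N\le2^{\nu/(k+1)}\nu^{O(1)}$. It is polynomially bounded because $(\ell+1)^k\le N$ for large $\nu$. The algorithm would decide satisfiability in time $2^{(1-\delta/2)\nu}\nu^{O(1)}$ for every clause width. □

### 3.5. Arbitrary valid inequalities

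A larger family of inequalities is sometimes easier to separate than a smaller one. Under SETH, this gives no polynomial gain over the WFC routine.

**Theorem 5.** *Assume SETH, and fix a rational $\theta\in(0,1]$ and $\delta>0$. No algorithm with running time $O(N^{1+\theta-\delta})$ distinguishes points of* LP(CFLP) *that violate a WFC inequality from points of* conv(CFLP). *This holds for polynomially bounded inputs with constant capacities and $p\le N^\theta$.*

*Proof.* Take the network of Lemma 5 with the parameters of Theorem 3 for $k=1$, and double its capacities and drains. Put $c_0=2\Gamma-1$ and $C=2\Gamma+\max_v\kappa(\{v\})$. For each terminal $u$, add a node $h_u$ with weight 1, drain $C-c_0$, and a single arc $(h_u,u)$ of capacity $c_0$.

Apply Lemma 2 with $P=\{h_u:u\in U\}$, $T=p$ and all ceilings equal to $Tc_a$. Every $h\in P$ has $z_h=z:=1/(L+T)$. The size estimates of Theorem 3 remain valid, so it suffices to check the two cases.

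*The formula is satisfiable.* By (5), some $X$ containing a terminal $u$ has $\kappa(X)\le2\Gamma-2$. Then $\Psi(X\cup\{h_u\})=\kappa(X)-c_0<0$, so a WFC inequality is violated.

*The formula is unsatisfiable.* By (5) and the max-flow min-cut theorem, each terminal can send $2\Gamma$ units to the sink. Let $F=c_0/(1-z)$. Since $z\le1/(2\Gamma)$, we have $F\le2\Gamma\le C$. For $h=h_u$, let $x^h$ send $F$ units along $(h,u)$ and then route them to the sink within the capacities of the doubled network.

Let $\Delta^h$ be the change in $f$ that, for each arc $a$, transfers $x^h_a$ units of customer $a$ from the tail to the head. It preserves all demands and lowers the load of $h$ by $F$. It raises the load of each $v\notin P$ by the amount drained at $v$, which lies in $[0,s_v]$. Define

$$f^0=f-z\sum_{h\in P}\Delta^h,\qquad f^h=f^0+\Delta^h .$$

We check that these vectors are nonnegative. For an arc $a$ of the doubled network, the head entry of $f^0$ is at least $Tc_a/L-zTc_a\ge0$, and the tail entry is at least $c_a\ge x^h_a$. For an arc $(h,u)$, the head entry of $f^0$ is $Tc_0/L-c_0/(L+T-1)\ge0$, and the tail entry is $c_0+zF=F$. Adding $\Delta^h$ therefore leaves all entries nonnegative.

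In $f^0$, each facility of $P$ has load $F$, and each other facility $v$ has load at most $C-s_v$. So $f^0$ is feasible with all facilities open, and $f^h$ is feasible with only $h$ closed. With $\mathbf e_h$ the unit vector of $h$,

$$(y,f)=(1-Tz)\,(\mathbf 1,f^0)+z\sum_{h\in P}(\mathbf 1-\mathbf e_h,f^h)\in\text{conv(CFLP)}.\qquad\square$$

## 4. Points with a single fractional value

In §3 the fractional opening variables tend to 1 as the instance grows. We now let them all equal a constant $\eta$. The minimum cut problems of Theorem 1 for $k=1$ then share the same graph and the same capacities, and differ only in their source.

### 4.1. The half-integral case

Here the work can be shared among the facilities.

**Theorem 6.** *For polynomially bounded inputs with arbitrary capacities and $y\in\{0,\frac12,1\}^I$, the WFC inequalities can be separated in time $N^{1+o(1)}$.*

*Proof.* Form the undirected graph with edges $ij$ of weight $f_{ij}$ and an edge of weight $s_i$ from each facility $i$ to a sink. Apply (3) with $\alpha=1/2$. It shows that $h\in P$ has a violated WFC inequality exactly when the minimum cut between $h$ and the sink is smaller than $C_h$.

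One traversal of a Gomory–Hu tree gives all these values, and any one of the cuts can be read from the tree in linear time. For polynomially bounded weights the tree is computed in time $N^{1+o(1)}$ (Abboud et al., 2023; deterministically, Abboud et al., 2025, Theorem 1.1). □

### 4.2. All other values

For $\eta\ne1/2$, opposite arcs have different capacities. Any fixed imbalance is enough to realize an OR gate with two inputs, and binary trees of such gates need only polynomial weights.

**Theorem 7.** *Assume SETH, and fix a rational $\eta\in(0,1)\setminus\{\frac12\}$ and $\delta>0$. No algorithm with running time $O(N^{2-\delta})$ distinguishes points of* LP(CFLP) *that violate a WFC inequality from points that satisfy all FC inequalities. This holds for polynomially bounded inputs with constant capacities and $y\in\{\eta,1\}^I$.*

*Proof.* Put $z=1-\eta$, $\mu=\min\{z,1-z\}$ and $\gamma=\frac12-\mu>0$. Fix an integer $\rho>1/\gamma$. Split the variables of the formula into a first group of size $\nu_1=\lfloor\nu/2\rfloor$ and a second of size $\nu_0=\lceil\nu/2\rceil$.

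*The circuit.* There is an input $u_x$ for each assignment $x\in\{0,1\}^{\nu_1}$ of the first group.

For each clause $q$ and each binary string $\pi$ with $|\pi|<\nu_1$, there is a *tree gate* $(q,\pi)$ of threshold 1 and weight $2^{\nu_0}\rho^{|\pi|+1}$. If $|\pi|<\nu_1-1$, its wires come from $(q,\pi0)$ and $(q,\pi1)$. Otherwise they come from those of $u_{\pi0},u_{\pi1}$ whose assignments satisfy $q$.

For each assignment $\xi$ of the second group there is an *output gate* of weight 1. It has a wire from $(q,\emptyset)$ for each clause $q$ that $\xi$ does not satisfy, and its threshold is the number of these wires. We may assume that this number is positive, since otherwise the formula is already known to be satisfiable.

Every gate has $\operatorname{out}(v)\le W_v/\rho$, so the circuit has margin $\gamma$. The evaluation of $\{u_x\}$ contains the tree gates $(q,\pi)$ such that $x$ satisfies $q$ and $\pi$ is a prefix of $x$. It also contains one output gate for each of the $\operatorname{sat}(x)$ satisfying completions of $x$. All these gates have $n_v=r_v$. If $x$ satisfies $d_x$ clauses, this evaluation therefore has

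$$\mathcal E=-\Gamma_x-\gamma\operatorname{sat}(x),\qquad\text{where }\ \Gamma_x:=\gamma\,d_x\,2^{\nu_0}(\rho+\dots+\rho^{\nu_1}).\tag{6}$$

*The unused capacities.* Let $W_0=1+\max_x\operatorname{out}(u_x)$. For each $x$ add a node $h_x$ and a wire $(h_x,u_x)$ of weight $W_0$. Let $\operatorname{in}(v)$ be the total weight entering $v$. Put $\varphi_v=W_v(r_v-\gamma)$ for gates and $\varphi_{u_x}=W_0+\Gamma_x$ for inputs. For each gate or input $v$, define $s_v$ by

$$z\,s_v=\varphi_v-\mu\operatorname{in}(v)-(1-\mu)\operatorname{out}(v).\tag{7}$$

The right-hand side is nonnegative in all cases:

* for an input it is at least $(1-\mu)(W_0-\operatorname{out}(v))>0$;
* for an output gate it is $(1-\mu)r_v-\gamma\ge\frac12$;
* for a tree gate it is at least $(1-\gamma-2\mu-\gamma)W_v=0$.

*The point.* Every node becomes a facility, with $y_{h_x}=\eta$ and all other opening variables equal to 1. A wire of weight $W$ becomes a customer that receives $(1-\mu)W/z$ from the tail and $(1-\mu)W/(1-z)$ from the head. Its demand is the sum of these amounts. Thus $h_x$ has load $\Lambda=(1-\mu)W_0/z$, which is exactly $\eta$ times the demand of its only customer.

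Let $C$ be the least integer that is at least $2\Lambda/\eta$ and exceeds $s_v$ plus the load of $v$ for every gate and input $v$. Give each such $v$ a private customer that leaves unused capacity $s_v$. The point satisfies (1), and $s_{h_x}=C-\Lambda$.

*The violated sets.* If $S\cap P=\emptyset$, then $\Phi(S)=0$. If $|S\cap P|\ge2$, then $s(S)\ge2(C-\Lambda)\ge C$, and $S$ is not violated by (4).

It remains to consider $S=\{h_x\}\cup X$, where $X$ consists of gates and inputs. Here $\alpha=z$. A wire of weight $W$ contributes $(1-\mu)W$ to (4) if only its tail is in $S$. If only its head is in $S$, it contributes

$$(1-\mu)W\min\Big\{\frac z{1-z},\frac{1-z}z\Big\}=\mu W.$$

Using brackets for indicators, its contribution in every case is

$$(1-\mu)W[\text{tail}\in S]+\mu W[\text{head}\in S]-W[\text{both ends}\in S].$$

We sum over the wires, and use (7) and $z(s_{h_x}-C)=-(1-\mu)W_0$. This gives

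$$\Phi(S)=\sum_{u_{x'}\in X}(W_0+\Gamma_{x'})-W_0\,[u_x\in X]+\mathcal E(X).$$

Deleting an input $u_{x'}\ne u_x$ from $X$ lowers $\Phi$, because $W_0>\operatorname{out}(u_{x'})$. If $X$ contains no input, the minimum of $\Phi$ is 0 by Lemma 4. If its only input is $u_x$, the minimum is $-\gamma\operatorname{sat}(x)$ by Lemma 4 and (6).

Hence a WFC inequality is violated if the formula is satisfiable, and all FC inequalities hold otherwise.

*The size.* We have $2^{\nu_0}\le N=O(d2^{\nu/2})$, and the construction takes time $N\nu^{O(1)}$. The common denominator depends only on $\eta$, and $\rho^{\nu_1}\le N^{\log_2\rho}$, so the input is polynomially bounded. An $O(N^{2-\delta})$ algorithm would therefore contradict SETH. □

The theorem has a consequence for minimum cuts that does not mention facility location.

**Corollary 1.** *Assume SETH, and fix a rational $\beta>1$ and $\delta>0$. Consider digraphs of size $N$ with polynomially bounded capacities, in which each arc has at most $\beta$ times the capacity of its reverse arc. The least of the minimum cut values from the nodes of a given set to a given sink cannot be computed in time $O(N^{2-\delta})$.*

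*Proof.* Apply Theorem 7 with $\eta=\beta/(1+\beta)$, and form the graph of Theorem 1 with $\alpha=1-\eta$. Give each arc into the sink a reverse arc of equal capacity. This changes no relevant cut, and the graph now has the required property. A WFC inequality is violated exactly when the minimum cut from some $h\in P$ to the sink is smaller than $\alpha C$. □

For $\beta=1$, a Gomory–Hu tree solves the same problem in almost linear time.

## 5. Conclusions

Under SETH, the WFC routine of Avella et al., run with an almost linear time flow algorithm, has the best possible worst-case exponent in terms of $p$ and $N$. This remains true if other valid inequalities may be returned. Each further opening variable kept in the inequality costs another factor $p$, and the full FC family is strongly NP-hard to separate even for constant capacities. Among points with a single fixed rational fractional value, only the half-integral ones admit a polynomial saving under SETH.

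The proofs leave room for faster separation of points with dense support, of vertices of the initial relaxation, and of inequalities violated by a constant fraction of the capacity.

## References

Aardal, K., 1998. Capacitated facility location: separation algorithms and computational experience. Mathematical Programming 81, 149–175.

Aardal, K., Pochet, Y., Wolsey, L., 1995. Capacitated facility location: valid inequalities and facets. Mathematics of Operations Research 20, 562–582.

Abboud, A., Kyng, R., Li, J., Panigrahi, D., Probst Gutenberg, M., Saranurak, T., Yuan, W., Yuan, W., 2025. Deterministic almost-linear-time Gomory-Hu trees. arXiv:2507.20354.

Abboud, A., Li, J., Panigrahi, D., Saranurak, T., 2023. All-pairs max-flow is no harder than single-pair max-flow: Gomory-Hu trees in almost-linear time. Proceedings of FOCS 2023.

Abboud, A., Vassilevska Williams, V., Yu, H., 2015. Matching triangles and basing hardness on an extremely popular conjecture. Proceedings of STOC 2015.

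Avella, P., Boccia, M., Mattia, S., Rossi, F., 2021. Weak flow cover inequalities for the capacitated facility location problem. European Journal of Operational Research 289, 485–494.

van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A., 2023. A deterministic almost-linear time algorithm for minimum-cost flow. Proceedings of FOCS 2023.

Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., 2022. Maximum flow and minimum-cost flow in almost-linear time. Proceedings of FOCS 2022.

Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlström, M., 2016. On problems as hard as CNF-SAT. ACM Transactions on Algorithms 12(3).

Goldschlager, L.M., Shaw, R.A., Staples, J., 1982. The maximum flow problem is log space complete for P. Theoretical Computer Science 21, 105–111.

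Impagliazzo, R., Paturi, R., 2001. On the complexity of k-SAT. Journal of Computer and System Sciences 62, 367–375.

Klabjan, D., Nemhauser, G.L., Tovey, C., 1998. The complexity of cover inequality separation. Operations Research Letters 23, 35–40.

Kolliopoulos, S.G., Moysoglou, Y., 2014. Sherali-Adams gaps, flow-cover inequalities and generalized configurations for capacity-constrained facility location. Proceedings of APPROX/RANDOM 2014; arXiv:1312.0722.

Krauthgamer, R., Trabelsi, O., 2018. Conditional lower bounds for all-pairs max-flow. ACM Transactions on Algorithms 14(4); arXiv:1702.05805.

Rhys, J.M.W., 1970. A selection problem of shared fixed costs and network flows. Management Science 17, 200–207.

Williams, R., 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science 348, 357–365.
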